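# Optimal Privacy Protection of Stable Linear Gaussian Systems under Pointwise Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Kawano and Cao showed that the pointwise maximal leakage (PML) of a Gaussian mechanism is its mutual information plus a chi-squared term that no amount of noise removes. We determine how much of this leakage is unavoidable. The setting is a Schur stable linear Gaussian system in steady state, with nonsingular sensor noise. One linear function of the state is private, another must be estimated in real time, and the adversary knows the model and records every release. We find the least PML per time step of the private trajectory, over all causal mechanisms, for every mean-square error above the Kalman error and every failure probability $\delta<1$. It is the value of a convex problem over contractive causal filters. For $\delta=0$ it is also the optimal rate under local differential privacy, and it can exceed the mutual-information rate of the unprotected data by an arbitrarily large factor. The same formula solves the co-design of a mechanism and a linear-quadratic controller for stable plants. We also obtain a limit formula for finite-state Markov systems, which is single-letter for memoryless sources.

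## I. Introduction

A monitoring system publishes data so that one signal can be tracked, while another signal should stay private. The adversary often knows the model, and hence the steady-state distribution. PML [3], [4] suits this situation: it measures the largest factor by which a release raises the probability of any statement about the secret.

Liu, Kawano and Cao [1] brought PML to linear Gaussian systems. For a nondegenerate jointly Gaussian secret $S$ and release $Y$, their formula reads

$$\ell(S\to Y)=I(S;Y)+\tfrac12\chi^2_{l}\quad\text{in distribution},\tag{1}$$

where $l$ is the rank of the cross-covariance. The second term does not depend on the noise level. Is it a defect of Gaussian noise, or the price of worst-case privacy? More generally, what is the best protection that any mechanism can give to a running system? We answer both questions at the level of leakage per time step.

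#### Literature Review

The work [1] designs Gaussian noise for a single release and bounds the resulting Kalman error from below. Its sequel [2] studies the model used here. It gives a lower bound on the error and a semidefinite program, based on sufficient conditions, for linear observers with Gaussian release noise. Neither paper determines the optimum over general mechanisms. Optimal PML mechanisms for a directly observed finite secret are studied in [5], and post-processing of the Gaussian mechanism in [6].

When a memoryless source is itself the secret, its maximal leakage under an expected-distortion constraint is governed by the rate–distortion function [7]. The case in which the mechanism sees only a noisy observation of the secret is the privacy funnel [8]. Its one-shot worst-case versions on finite alphabets can be solved by vertex enumeration [9]. For dynamical systems, optimal designs have been developed under directed and mutual information (MI) [10]–[12], and filters under differential privacy with bounded adjacency [13]. We know of no earlier exact PML rate for a partially observed system.

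Our proofs use two known ideas. One is the optimality condition for log-optimal portfolios [14, Ch. 16], [15], known in statistics through the reverse information projection [16]–[18]. The other is truncation of a likelihood ratio [19], which we apply sequentially, as a privacy filter does [20]. The new step is that the projection identifies which part of the likelihood ratio must be charged to the privacy budget, and that no mechanism can be charged less.

#### Contributions

1. For a static Gaussian pair, we give a lower bound on the PML of every mechanism, and a mechanism that nearly attains it.
2. For stable linear Gaussian systems with nonsingular sensor noise, we determine the optimal PML rate over all causal mechanisms (Theorem 4.1).
3. Under rank conditions, we show that the whole chi-squared term is unavoidable near the Kalman error, and that a Hankel norm governs the high-privacy end.
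4. We extend the result to closed loops with stable plants and, for $\delta=0$, to finite-state Markov systems.

#### Organization

Section II states the problem. Section III treats the static case, and Section IV contains the main theorem. Section V gives the extensions and solves an example. The longer proofs are in the appendices.

#### Notation

Logarithms are natural, $Y_{1:T}=(Y_1,\dots,Y_T)$, and $|x|_P^2=x^\top Px$. The density of $\mathcal N(\alpha,\Sigma)$ is $\varphi(\cdot\,;\alpha,\Sigma)$. Scalar functions act on Hermitian matrices through their eigenvalues.

A filter with real matrix coefficients $M_j$ is identified with $M(\omega)=\sum_jM_je^{-\mathrm ij\omega}$. It is causal if $M_j=0$ for $j<0$, and $[M]_+$ is its causal part. We write $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$, and set $\langle M,M'\rangle=\int\operatorname{tr}(MM'^*)$ and $\|M\|_2^2=\langle M,M\rangle$. The essential supremum of the operator norm is $\|M\|_\infty$. The block Toeplitz matrix $(M_{k-k'})_{k,k'=1}^T$ is $\mathcal T_T(M)$.

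## II. Motivation and Definitions

### A. Motivating Example

Take one zone of the smart building in [1], with a noisy thermometer:

$$X_{k+1}=aX_k+W_k,\qquad Z_k=X_k+V_k,\qquad |a|<1.\tag{2}$$

Both noises are white Gaussian with positive variance. The temperature trajectory reflects occupancy and is private, but the operator needs a rough running estimate of it.

Suppose $Z_k$ is published with added white Gaussian noise. By (1), the first $T$ releases leak at least $\frac12\chi_T^2$, which is half a nat per step however large the noise is. Publishing nothing leaks nothing. We want the optimal curve between silence and full disclosure.

### B. Pointwise Maximal Leakage Rate

Consider, for $k\in\mathbb Z$,

$$X_{k+1}=AX_k+W_k,\qquad Z_k=CX_k+V_k,\qquad S_k=FX_k,\tag{3}$$

with $X_k\in\mathbb R^n$ and $Z_k\in\mathbb R^m$. The secret is $S=(S_k)_{k\in\mathbb Z}$. The signal to be estimated is $LX_k\in\mathbb R^q$. The matrices $F$ and $L$ are arbitrary, so private inputs are covered by augmenting the state.

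**Assumption 2.1.** $A$ is Schur stable and the system is stationary. The noises $W_k\sim\mathcal N(0,Q)$ and $V_k\sim\mathcal N(0,\Sigma_V)$ are all independent, with $Q\succeq0$ and $\Sigma_V\succ0$. ◁

**Definition 2.2** ([3], [4]). The PML from $S$ to an outcome $y$ is
$$\ell(S\to y)=\log\operatorname*{ess\,sup}\frac{dP_{S|Y=y}}{dP_S},$$
and is infinite if the derivative does not exist. ◁

Equivalently, $\ell(S\to y)$ is the least number such that

$$\mathbb E[h(S)\mid Y=y]\le e^{\ell(S\to y)}\,\mathbb E[h(S)]\quad\text{for all }h\ge0.\tag{4}$$

A *causal mechanism* releases, at each time $k\ge1$, a variable $Y_k$ in a standard Borel space. It is a measurable function of $Z_{\le k}$ and of independent randomness. The *error* of the mechanism is

$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\big|LX_k-\mathbb E[LX_k\mid Y_{1:k}]\big|^2.\tag{5}$$

**Definition 2.3.** The *optimal PML rate* $\varepsilon^\star(D,\delta)$ is the infimum of all $\varepsilon$ for which some causal mechanism has error at most $D$ and satisfies
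$$\mathbb P[\ell(S\to Y_{1:T})\le\varepsilon T]\ge1-\delta\quad\text{for all large }T.\qquad◁$$

This is the $(\varepsilon T,\delta)$-PML privacy of [1], applied to the whole trajectory and the whole record.

## III. Optimal Leakage in Static Gaussian Cases

We whiten the data available to the mechanism and call it $\xi$.

**Assumption 3.1.** $S$ and $\xi\sim\mathcal N(0,I_d)$ are jointly Gaussian, and $R:=\operatorname{Cov}(\mathbb E[\xi\mid S])\prec I$. The release $Y$ is conditionally independent of $S$ given $\xi$. ◁

Let $N=I-R$ and $l=\operatorname{rank}R$, and let $\Pi$ be the orthogonal projector onto the range of $R$. For $0\preceq\Theta\preceq I$, put $\Lambda=N^{-1/2}(I-\Pi\Theta\Pi)N^{-1/2}$ and define

$$\Psi(\Theta,R)=-\tfrac12\log\det N-\tfrac12\operatorname{tr}\phi(\Lambda),\qquad
\phi(x)=\begin{cases}x-1,&x\le1,\\ \log x,&x\ge1.\end{cases}\tag{6}$$

Call $\Gamma$ *admissible* if $\Gamma-N$ is positive semidefinite and vanishes on $\ker R$. An admissible $\Gamma$ commutes with $\Pi$. Both $I$ and
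$$\Gamma(\Theta,R):=N^{1/2}\max(\Lambda,1)N^{1/2}$$
are admissible. The same definitions apply to complex Hermitian matrices.

**Lemma 3.2.** *$\Psi$ is convex and nondecreasing in $\Theta$, and $\Psi(I,R)=-\frac12\log\det N+\frac l2$. Moreover,*

$$\tfrac12\operatorname{tr}(\Pi\Theta)\le\Psi(\Theta,R)\le-\tfrac12\log\det(I-\Pi\Theta\Pi),\tag{7}$$

*with equality on the right if $\Pi\Theta\Pi\preceq R$. For $\Gamma=\Gamma(\Theta,R)$,*

$$2\Psi(\Theta,R)=-\log\det\Gamma+\operatorname{tr}(I-\Gamma^{-1})+\operatorname{tr}(\Pi\Gamma^{-1}\Pi\Theta).\tag{8}$$

*Proof.* The function $\phi$ is concave and increasing, hence so is $\operatorname{tr}\phi$. The value at $\Theta=I$ follows from $\phi(0)=-1$. At $\Theta=0$ we have $\Psi=0$ and $\phi'(\Lambda)=N$, so the gradient is $\Pi/2$. Convexity gives the left inequality in (7). The right one follows from $\phi\ge\log$, with equality on $[1,\infty)$. Finally, (8) follows from $\phi(x)=\log\max(x,1)+\min(x,1)-1$. ∎

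For a given release, write $\hat\xi(y)=\mathbb E[\xi\mid Y=y]$ and $\Theta=\operatorname{Cov}(\hat\xi(Y))$. The first result applies to every mechanism.

**Theorem 3.3.** *Under Assumption 3.1, for almost every $y$ and every admissible $\Gamma$,*

$$2\ell(S\to y)\ge-\log\det\Gamma+\mathbb E[\xi^\top(I-\Gamma^{-1})\xi\mid Y=y]+|\Pi\hat\xi(y)|^2_{\Gamma^{-1}}.\tag{9}$$

*In particular, $\ell(S\to y)\ge\frac12|\Pi\hat\xi(y)|^2$ and $\mathbb E\,\ell(S\to Y)\ge\Psi(\Theta,R)$.*

*Proof.* See Appendix A. ∎

The bound $\frac12|\Pi\hat\xi|^2$ depends on the directions in which the secret affects the data, but not on the strength of the effect. The reason is that PML also protects very unlikely values of the secret. This part of the chi-squared term in (1) survives for all mechanisms.

**Theorem 3.4.** *Under Assumption 3.1, let $(\xi,Y)$ be jointly Gaussian with $\Theta\prec I$, and let $\eta\in(0,1)$. There is a release $\tilde Y$, generated from $\xi$, such that $\mathbb P[\tilde Y\ne Y]\le2\eta$ and, almost surely,*
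$$\ell(S\to\tilde Y)\le\Psi(\Theta,R)+\sqrt{2l/\eta}+\log(2/\eta).$$

*Proof.* See Appendix B. ∎

Over a horizon $T$ the rank is $O(T)$, so the gap between the two theorems is negligible per step. It remains to account for causality.

## IV. Optimal Private Filtering

### A. The Optimal Rate

Let $\hat X_k^-=\mathbb E[X_k\mid Z_{<k}]$ be the steady-state Kalman predictor, with error covariance $P$. Put
$$\Sigma_\nu=CPC^\top+\Sigma_V,\qquad G=PC^\top\Sigma_\nu^{-1/2},\qquad \nu_k=\Sigma_\nu^{-1/2}(Z_k-C\hat X_k^-).$$
The innovations $\nu_k$ are independent standard Gaussian vectors, and
$$U_k:=\mathbb E[LX_k\mid Z_{\le k}]=\sum_{j\ge0}K_j\nu_{k-j},\qquad K_j=LA^jG.$$
Silence gives the error $D_{\max}=\mathbb E|LX_k|^2$. The Kalman filter gives $D_{\min}=D_{\max}-\|K\|_2^2$.

Let $R(\omega)$ be the spectral density of the process $\mathbb E[\nu_k\mid S]$. In terms of cross-spectra, $R=\Phi_{\nu S}\Phi_{SS}^\dagger\Phi_{S\nu}$. It is rational in $e^{-\mathrm i\omega}$, so it has a constant rank $l$ almost everywhere. Appendix D shows that $R\preceq(1-c)I$ for some $c>0$.

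Let $\mathcal H$ be the set of causal filters $H$ with $m$ columns, any finite number of rows, and $\|H\|_\infty\le1$. Define

$$\mathcal L(D)=\inf\left\{\int\Psi(H^*H,R)\ :\ H\in\mathcal H,\ \ \|[KH^*]_+\|_2^2\ge D_{\max}-D\right\}.\tag{10}$$

We can now state the main result.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $D>D_{\min}$.*

*(i) For every $\delta\in[0,1)$,*

$$\varepsilon^\star(D,\delta)=\mathcal L\Big(D_{\min}+\frac{D-D_{\min}}{1-\delta}\Big).\tag{11}$$

*The lower bound remains valid if the secret at time $T$ is only $S_{1:T}$, and if $\limsup$ in (5) is replaced by $\liminf$.*

*(ii) For every $\varepsilon>\mathcal L(D)$, there are a constant $b$ and a causal mechanism with error at most $D$ such that*

$$\mathbb P[Y_{1:T}\in\mathcal E\mid S=s]\le e^{\varepsilon T+b}\,\mathbb P[Y_{1:T}\in\mathcal E\mid S=s']\tag{12}$$

*for all $T$, all events $\mathcal E$, and all $s,s'$ in a set of probability one.*

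*Proof.* See Appendix D. ∎

The mechanism in (ii) works in long epochs but has no delay. It passes the innovations through $H$ and adds correlated Gaussian noise that makes the output white. It also keeps a running leakage score. If the score would exceed a budget, it publishes independent white noise for the rest of the epoch, without announcing the change. With a small probability it does so for a whole epoch regardless of the data.

**Remark 4.2.** For $H$ of fixed finite length, both $H^*H$ and $\|[KH^*]_+\|_2^2$ are linear in the positive semidefinite Gram matrix $(H_i^\top H_j)_{i,j}$. Thus (10) becomes a finite-dimensional convex program. For $D>D_{\min}$ these programs converge to $\mathcal L(D)$. Indeed, Fejér means preserve contractivity and converge in $L^2$, and $\mathcal L$ is continuous. ◁

### B. The Unavoidable Part of the Chi-Squared Term

Let $\bar I=-\frac12\int\log\det(I-R)$. This is the MI rate between the secret and the unprotected innovations. Let $\sigma_K$ be the norm of the block Hankel matrix $(K_{i+j})_{i,j\ge0}$.

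**Corollary 4.3.** *Let Assumption 2.1 hold.*

*(i) For $D\ge D_{\min}$, $\mathcal L(D)\le\bar I+l/2$. If $K(\omega)$ has rank $m$ almost everywhere, then $\mathcal L(D)\to\bar I+l/2$ as $D\downarrow D_{\min}$.*

*(ii) If $l=m$ and $K\ne0$, then*

$$\mathcal L(D)\ge\frac{D_{\max}-D}{2\sigma_K^2},\tag{13}$$

*and the ratio of the two sides tends to one as $D\uparrow D_{\max}$.*

*Proof.* (i) The choice $H=I$ gives the bound. Every feasible $H$ satisfies
$$\int\operatorname{tr}\big(K(I-H^*H)K^*\big)\le D-D_{\min}.$$
Under the rank condition, $H^*H\to I$ in measure as $D\downarrow D_{\min}$. The limit follows because $\Psi(\cdot,R(\omega))$ is Lipschitz uniformly in $\omega$.

(ii) The coefficients of $[KH^*]_+$ are $\sum_jK_{i+j}H_j^\top$. Hence $\|[KH^*]_+\|_2\le\sigma_K\|H\|_2$, and (7) gives (13). A top right singular vector $(h_j)$ of the Hankel matrix decays exponentially. Take $H_j=th_j^\top$, use the upper bound in (7), and let $t\to0$. ∎

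### C. Relationships with Other Privacy Notions

Inequality (12) is local differential privacy of the whole trajectory, with no adjacency restriction. It implies $\ell\le\varepsilon T+b$ almost surely. By Theorem 4.1, local differential privacy and PML with $\delta=0$ therefore have the same optimal rate $\mathcal L(D)$.

MI privacy behaves differently. In (2), let the target be $X_k$ and the secret be $S_k=\kappa X_k+W_k'$, where $W'$ is independent standard white Gaussian noise. For every $\kappa\ne0$ we have $l=m=1$, and the right side of (13) does not depend on $\kappa$. Yet $\bar I\to0$ as $\kappa\to0$. Thus, for fixed $D\in(D_{\min},D_{\max})$, the ratio $\mathcal L(D)/\bar I$ is unbounded.

## V. Closed Loops and Nonlinear Systems

### A. Co-Design of Mechanism and Controller

Closed-loop co-design is left open in [1]. Add a term $Bu_k$ to the state equation in (3), where $u_k=0$ for $k\le0$ and $u_k$ is a function of $Y_{1:k}$ for $k\ge1$. Write $X_k=X_k^0+X_k^u$, where $X^0$ is the uncontrolled stationary state.

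The secret is $S_k=FX_k^0$. It equals $FX_k$ when the control does not affect the private signal, as for occupancy. For $Q_c,R_c\succ0$, the cost is
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\big[|X_k|_{Q_c}^2+|u_k|_{R_c}^2\big].$$
Let $P_c$ be the stabilizing solution of the control Riccati equation. Put $\Omega=R_c+B^\top P_cB$ and $L=\Omega^{-1/2}B^\top P_cA$.

**Corollary 5.1.** *Let the uncontrolled system satisfy Assumption 2.1, and let $D>D_{\min}$ and $\delta\in[0,1)$. Over all causal mechanisms and controllers with cost at most $\operatorname{tr}(P_cQ)+D$, the optimal PML rate is given by (11).*

*Proof.* Since $X_k^u$ is determined by past releases, a causal mechanism for $Z$ is a causal mechanism for $Z-CX^u$, and conversely. Put $\hat U_k=-\Omega^{1/2}u_k-LX_k^u$, which can be any function of $Y_{1:k}$. Completing squares shows that the cost up to time $T$ is
$$T\operatorname{tr}(P_cQ)+\mathbb E|X_1|_{P_c}^2-\mathbb E|X_{T+1}|_{P_c}^2+\sum_{k=1}^T\mathbb E|LX_k^0-\hat U_k|^2.$$
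Taking $\hat U_k=\mathbb E[LX_k^0\mid Y_{1:k}]$ proves achievability. Conversely, a finite cost keeps $\mathbb E|X_{T+1}|^2$ bounded along a subsequence. The lower limit of the average estimation error is then at most $D$, and Theorem 4.1 applies. ∎

### B. Finite-State Systems

For finite variables forming a Markov chain $S\to Z\to Y$, the counterpart of $\Psi$ is

$$\mathcal V(S;Z;Y)=\sum_y\max_\rho\sum_zp(z,y)\log\frac{\sum_s\rho(s)p(z\mid s)}{p(z)},\tag{14}$$

where $\rho$ ranges over distributions on the support of $S$. This is the value of the side information $Y$, in the sense of Barron and Cover [15], in a market where asset $s$ pays $p(Z\mid s)/p(Z)$. It lies between $0$ and $I(Z;Y)$.

Let $(S_k)_{k\ge1}$ be a stationary, irreducible and aperiodic Markov chain on a finite set. It is measured through a memoryless channel with finite output $Z_k$. A causal mechanism draws an estimate $Y_k$ in a fixed finite set from $(Z_{1:k},Y_{1:k-1})$. Replace the squared error in (5) by a finite loss $d(S_k,Z_k,Y_k)$, and let $D_{\min}$ be the least achievable error.

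Let $v_T(D)$ be the infimum of $\frac1T\mathcal V(S_{1:T};Z_{1:T};Y_{1:T})$ over causal mechanisms whose average expected loss up to time $T$ is at most $D$.

**Theorem 5.2.** *In this setting, $\varepsilon^\star(D,0)=\lim_{T\to\infty}v_T(D)$ for every $D>D_{\min}$. Every larger rate is achievable with the guarantee (12). If the $S_k$ are independent, the limit equals $v_1(D)$.*

*Proof.* See Appendix E. ∎

### C. The Motivating Example Revisited

In (2), take $S_k=LX_k=X_k$ and $D\in(D_{\min},D_{\max})$. Put
$$\sigma=\frac{\operatorname{Var}X_k}{\operatorname{Var}V_k},\qquad p(\omega)=\frac{1-a^2}{|1-ae^{-\mathrm i\omega}|^2},\qquad\gamma=\frac{D_{\max}-D}{D_{\max}-D_{\min}}.$$
Then $R=\sigma p/(1+\sigma p)$, and $\gamma$ is the fraction of the Kalman filter's variance reduction that is retained.

**Proposition 5.3.** *For this system, $\mathcal L(D)=\int\Psi(\theta_\lambda,R)$, where*
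$$\theta_\lambda=\min\Big\{1,\frac{\lambda p}{1+\min(\lambda,\sigma)p}\Big\}$$
*and $\lambda>0$ solves $\int p\log\theta_\lambda=\log\gamma$. Let $\gamma_0$ be the value of $\gamma$ at $\lambda=\sigma$. Then*
$$\mathcal L(D)=\begin{cases}\dfrac12\log\dfrac{1-a^2\gamma}{1-\gamma},&\gamma\le\gamma_0,\\[2ex] \bar I+\dfrac\sigma2\Big(\dfrac\gamma{\gamma_0}-1\Big),&1\le\dfrac\gamma{\gamma_0}\le1+\dfrac{1-|a|}{\sigma(1+|a|)}.\end{cases}$$

*Proof.* See Appendix F. ∎

The first branch is the classical sequential rate–distortion function [23] of the Kalman estimate. With $a=0.75$, as in [1], and $\sigma=1$, the optimal rates are:

| $\gamma$ | 0.1 | 0.5 | 0.602 | 0.688 | $\to1$ |
|---|---|---|---|---|---|
| $\mathcal L$ (nats per step) | 0.024 | 0.181 | 0.254 | 0.325 | 0.754 |

Additive white Gaussian noise has a rate above $0.5$ at every accuracy.

## VI. Conclusion

We have determined the optimal PML rate of stable linear Gaussian systems with noisy sensors, in open and closed loop. In general it is neither an MI rate nor the rate of an additive white Gaussian noise mechanism.

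The results concern the trajectory as the secret and are first order in time. They do not identify the best constant $b$ in (12), or the least leakage of a single state given an infinite record. Unstable plants and nonlinear systems with continuous states are not covered.

## Appendix A: Proof of Theorem 3.3

Let $M=\mathbb E[\xi\mid S]$. Then $M\sim\mathcal N(0,R)$, and $\xi-M\sim\mathcal N(0,N)$ is independent of $S$.

Fix $y$, and suppose first that $\Gamma-N$ is positive definite on the range of $R$. Then $\mathcal N(\Pi\hat\xi(y),\Gamma-N)$ has a density $h$ with respect to the law of $M$. Bayes' rule and Gaussian convolution give

$$\mathbb E[h(M)\mid\xi=x]=\frac{\varphi(x;\Pi\hat\xi(y),\Gamma)}{\varphi(x;0,I)}=:e^{g(x,y)}.\tag{15}$$

By (4), conditional independence and Jensen's inequality,
$$e^{\ell(S\to y)}\ge\mathbb E[h(M)\mid y]=\mathbb E[e^{g(\xi,y)}\mid y]\ge\exp\mathbb E[g(\xi,y)\mid y].$$
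Now $2g=-\log\det\Gamma+|\xi|^2-|\xi-\Pi\hat\xi|_{\Gamma^{-1}}^2$. Since $\Gamma$ commutes with $\Pi$, its conditional mean is the right side of (9). For a general admissible $\Gamma$, apply this to $\Gamma+t\Pi$ and let $t\downarrow0$.

The last two claims follow by taking $\Gamma=I$, and by taking $\Gamma=\Gamma(\Theta,R)$ and using (8). ∎

## Appendix B: Proof of Theorem 3.4

(Step 1) Let $\mu$ be the law of $Y$. Given $\xi=x$, the release has $\mu$-density
$$r(x,y)=\frac{\varphi(x;\hat\xi(y),I-\Theta)}{\varphi(x;0,I)}.$$
Define $g$ by the ratio in (15), with $\Gamma=\Gamma(\Theta,R)$. By (8), $\mathbb Eg(\xi,Y)=\Psi(\Theta,R)$. We claim that

$$\int_{\mathbb R^d}r(x,y)e^{-g(x,y)}\varphi(x;\alpha,N)\,dx\le1\quad\text{for all }y\text{ and all }\alpha\in\operatorname{range}R.\tag{16}$$

The integral is the mean of $\varphi(x;\alpha,N)/\varphi(x;\Pi\hat\xi,\Gamma)$ under $\mathcal N(\hat\xi,I-\Theta)$. This ratio depends only on $\Pi x$. We may therefore take its mean under $\mathcal N(\Pi\hat\xi,I-\Pi\Theta\Pi)$ instead.

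Express $N^{-1/2}(x-\Pi\hat\xi)$ in an orthonormal eigenbasis of $\Lambda$, with eigenvalues $\lambda_i>0$. The mean factors into the terms
$$\int_{\mathbb R}\frac{\varphi(t;c_i,1)\,\varphi(t;0,\lambda_i)}{\varphi(t;0,\max(\lambda_i,1))}\,dt,$$
for some real $c_i$. Such a term equals $1$ if $\lambda_i\ge1$, and $e^{-(1-\lambda_i)c_i^2/2}$ if $\lambda_i<1$. This proves (16).

(Step 2) Up to a constant, $2g=|\Pi\xi|^2-|\Pi(\xi-\hat\xi)|_{\Gamma^{-1}}^2$. Each of these two terms is a sum of $l$ independent squared standard Gaussians with weights in $[0,1]$. Hence $\operatorname{Var}g\le2l$. With $\lambda=\Psi+\sqrt{2l/\eta}$, Chebyshev's inequality gives $\mathbb P[g>\lambda]\le\eta$.

Toss a coin with heads probability $\eta$. If it shows heads, or if $g(\xi,Y)>\lambda$, release an independent sample of $\mu$. Otherwise release $Y$.

Given $\xi$, the $\mu$-density of this release lies between $\eta$ and $1+e^\lambda re^{-g}$. By (16), its density given $S$ lies between $\eta$ and $2e^\lambda$. The PML is therefore at most $\lambda+\log(2/\eta)$. ∎

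## Appendix C: A Causal Censoring Lemma

Cut a data stream into blocks $\xi^{(1)},\xi^{(2)},\dots$ of length $T$, and assume that they form a stationary ergodic sequence. Let a causal kernel map one block to $T$ outputs, with output law $\mu$. Assume that, given the block, the first $u$ outputs have a density $r_u$ with respect to the corresponding marginal of $\mu$. Write $r=r_T$. Let $Y$ be obtained by applying the kernel independently to each block.

**Lemma C.1.** *Suppose that the $\log r_u$ and a real function $g$ are integrable under the joint law of a block and its output, and that $\bar g:=\mathbb Eg\ge0$. Suppose also that, for all $s$ in a set of probability one, all $i$ and all $y$,*

$$\mathbb E\big[r(\xi^{(i)},y)e^{-g(\xi^{(i)},y)}\mid S=s,\xi^{(1)},\dots,\xi^{(i-1)}\big]\le1.\tag{17}$$

*Then, for every $\eta\in(0,1)$, there is a causal mechanism that satisfies (12) with $\varepsilon=\bar g/T+\eta$ and some $b$, and that agrees with $Y$ on any given block with probability at least $1-\eta$.*

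*Proof.* (Step 1: construction.) Group the blocks into epochs of $n_0$ blocks, and put $\lambda=n_0(\bar g+\eta/2)$. At time $t=iT+u$ of an epoch, with $0\le u<T$, define
$$J_t=\sum_{i'\le i}g(\xi^{(i')},y^{(i')})+\log r_u,\qquad \varrho_t=r_u\prod_{i'\le i}r(\xi^{(i')},y^{(i')}).$$
Here $r_u$ is evaluated on the current block, and $r_0=1$. Both quantities depend only on data and outputs up to time $t$. The function $\varrho_t$ is the density of $Y_{1:t}$ given the data, with respect to the marginal of $\mu^{\otimes n_0}$.

With probability $\eta/2$, draw the whole epoch from $\mu^{\otimes n_0}$. Otherwise generate $Y_t$ privately and publish it as long as $J_t\le\lambda$. At the first violation, discard $Y_t$ and draw the rest of the epoch from $\mu^{\otimes n_0}$ conditioned on the symbols already published. Use fresh randomness in every epoch.

(Step 2: agreement.) The pairs of data and output blocks are stationary and ergodic. Since $\bar g\ge0$, the ergodic theorem shows that the largest partial sum of $g$ in an epoch is $n_0\bar g+o(n_0)$ almost surely. By stationarity and integrability, the largest of the terms $\log r_u$ is $o(n_0)$ almost surely. Hence $\mathbb P[\max_tJ_t>\lambda]\le\eta/2$ for large $n_0$.

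(Step 3: privacy.) Let $\tilde\varrho$ be the density of the published epoch given the data, with respect to $\mu^{\otimes n_0}$. Splitting according to the number $t$ of genuine symbols gives
$$\frac\eta2\le\tilde\varrho\le\frac\eta2+\Big(1-\frac\eta2\Big)\sum_{t=0}^{n_0T}\varrho_t\mathbf 1\{J_t\le\lambda\}.$$
Each summand is at most $e^\lambda$ times the product of $re^{-g}$ over the completed blocks. Fix the output and apply (17) repeatedly. The mean of $\tilde\varrho$, given $S=s$ and the data of earlier epochs, is at most $(n_0T+1)e^\lambda$.

The density of the first $k$ epochs given $S=s$ thus lies between $(\eta/2)^k$ and $((n_0T+1)e^\lambda)^k$. Its values at two secrets differ by a factor of at most $e^{kb}$, where
$$b=\lambda+\log\big(2(n_0T+1)/\eta\big).$$
For large $n_0$ we have $b/(n_0T)\le\bar g/T+\eta$. Rounding the horizon up to a whole number of epochs proves (12). ∎

## Appendix D: Proof of Theorem 4.1

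(Step 1: Toeplitz calculus.) For a bounded symbol $M$, write $M_T\sim M$ if the matrices $M_T$ are bounded in operator norm and $\|M_T-\mathcal T_T(M)\|_F^2=o(T)$. This is the usual asymptotic equivalence [21]. For square symbols it implies $\frac1T\operatorname{tr}M_T\to\int\operatorname{tr}M$.

The relation is preserved by sums and adjoints. It is preserved by products, since
$$\|\mathcal T_T(MM')-\mathcal T_T(M)\mathcal T_T(M')\|_F^2\le\|M\|_\infty^2\sum_j\min(|j|,T)\|M'_j\|_F^2=o(T).$$
By polynomial approximation, it is also preserved by applying to Hermitian matrices a function that is continuous on a compact interval containing their spectra.

(Step 2: finite horizons.) Let $S^\circ$ be a vector spanning the linear functionals of $S_{1:T}$ that are uncorrelated with $X_1$. Consider the covariance of the conditional mean of $\nu_{1:T}$ given, in turn,
$$S^\circ,\qquad S,\qquad(S,Z_{\le0}),\qquad(S,Z_{\le0},X_1,X_T).$$
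These four matrices are ordered, and we denote them by
$$R_T^-\preceq\mathcal T_T(R)\preceq R_T^+\preceq R_T^{++}.$$

The innovation representation reads
$$Z_{1:T}=\mathcal T_T(\Upsilon)\nu_{1:T}+(\text{a linear function of }\hat X_1^-),$$
where $\Upsilon_0=\Sigma_\nu^{1/2}$ and $\Upsilon_j=CA^jG$ for $j\ge1$. The noise $V_{1:T}$ is independent of the state trajectory and of $Z_{\le0}$. Hence
$$\mathcal T_T(\Upsilon)(I-R_T^{++})\mathcal T_T(\Upsilon)^\top\succeq\lambda_{\min}(\Sigma_V)I.$$
With $c=\lambda_{\min}(\Sigma_V)/\|\Upsilon\|_\infty^2$, all four matrices are at most $(1-c)I$ for every $T$. Consequently $R(\omega)\preceq(1-c)I$ almost everywhere.

Given $(X_1,X_T)$, the pair $(X_{1:T},V_{1:T})$ is independent of $(X_{\le0},V_{\le0},X_{>T})$. The fourth conditional mean therefore lies in the span of $(S_{1:T},X_1,X_T,\hat X_1^-)$. The span of $S^\circ$ has codimension at most $4n$ in this space. Thus $\operatorname{rank}(R_T^{++}-R_T^-)\le4n$, and by the ordering the same holds for $R_T^\pm-\mathcal T_T(R)$. In particular, $R_T^\pm\sim R$.

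We also need the range projectors $\Pi_T^\pm$ to satisfy $\Pi_T^\pm\sim\Pi$, where $\Pi(\omega)$ projects onto the range of $R(\omega)$. Since $R$ is rational, its kernel contains $m-l$ polynomial vectors that are independent over the rational functions. Their shifts give $(m-l)T-O(1)$ independent null vectors of $\mathcal T_T(R)$. Hence $\operatorname{rank}R_T^\pm\le lT+O(1)$.

Let $f_\tau(x)=x/(x+\tau)$. Then $0\preceq\Pi_T^\pm-f_\tau(R_T^\pm)\preceq I$, so
$$\|\Pi_T^\pm-f_\tau(R_T^\pm)\|_F^2\le\operatorname{rank}R_T^\pm-\operatorname{tr}f_\tau(R_T^\pm)\le T\int\operatorname{tr}\big(\Pi-f_\tau(R)\big)+o(T).$$
We have $f_\tau(R_T^\pm)\sim f_\tau(R)$, and $f_\tau(R)\to\Pi$ boundedly as $\tau\downarrow0$. This proves $\Pi_T^\pm\sim\Pi$.

By Step 1, whenever $0\preceq\Theta_T\preceq I$ and $\Theta_T\sim\Theta$,

$$\frac1T\Psi(\Theta_T,R_T^\pm)\to\int\Psi(\Theta,R),\qquad\Gamma(\Theta_T,R_T^\pm)\sim\Gamma(\Theta,R).\tag{18}$$

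(Step 3: continuity.) Stacking $\sqrt t\,H$ on $\sqrt{1-t}\,H'$ forms the convex combination of both $H^*H$ and $\|[KH^*]_+\|_2^2$. Thus $\mathcal L$ is convex. It is finite on $[D_{\min},\infty)$ because $H=I$ is feasible. It is therefore continuous on $(D_{\min},\infty)$.

(Step 4: achievability.) Let $\varepsilon>\mathcal L(D)$. By continuity, and after shrinking $H$ slightly, we can choose $H\in\mathcal H$ such that
$$\|H\|_\infty<1,\qquad\int\Psi(H^*H,R)<\varepsilon,\qquad\|\hat K\|_2^2>D_{\max}-D,$$
where $\hat K=[KH^*]_+$. The coefficients of $\hat K$ decay exponentially.

Put $\mathsf H=\mathcal T_T(H)$ and use the block kernel
$$Y_{1:T}=\mathsf H\nu_{1:T}+(I-\mathsf H\mathsf H^\top)^{1/2}\zeta,$$
where $\zeta$ is an independent standard Gaussian vector drawn in advance. The kernel is causal because $\mathsf H$ is block lower triangular. Its output is standard Gaussian, and the covariance of $\mathbb E[\nu_{1:T}\mid Y_{1:T}]$ is $\Theta_T=\mathsf H^\top\mathsf H\prec I$.

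The causal estimator $\mathcal T_T(\hat K)Y_{1:T}$ has average error
$$D_{\max}-\frac2T\operatorname{tr}\big(\mathcal T_T(K)\mathsf H^\top\mathcal T_T(\hat K)^\top\big)+\frac1T\|\mathcal T_T(\hat K)\|_F^2.$$
This tends to $D_{\max}-\|\hat K\|_2^2<D$. Using (18), fix $T$ such that the error is below $D$ and $\Psi(\Theta_T,R_T^+)<\varepsilon T$. Clip the estimator at a level high enough to keep its error below $D$.

By stationarity, the law of any block of innovations, given $S$ and all earlier measurements, is $\mathcal N(\alpha,I-R_T^+)$ with $\alpha\in\operatorname{range}R_T^+$. Hence (16), applied to $(\Theta_T,R_T^+)$, gives (17) with $\bar g=\Psi(\Theta_T,R_T^+)$. The functions $g$ and $\log r_u$ are quadratic, so they are integrable.

Apply Lemma C.1 and use the clipped estimator on each published block. By Cauchy–Schwarz, censoring raises the error by $O(\sqrt\eta)$. Taking $\eta$ small proves (ii).

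Now put $D_\delta=D_{\min}+(D-D_{\min})/(1-\delta)$. Toss a public coin at the start. With probability $\delta$, publish $U_k$ at all times. Otherwise use the mechanism of (ii) for the error $D_\delta$. The overall error is at most $D$, so $\varepsilon^\star(D,\delta)\le\mathcal L(D_\delta)$.

(Step 5: the spectrum of an arbitrary mechanism.) Take a causal mechanism whose average error has lower limit at most $D$. Suppose that
$$\mathcal G_T=\{\ell(S_{1:T}\to Y_{1:T})\le\varepsilon T\}$$
has probability at least $1-\delta$ for all large $T$. By (4), this is implied by the requirement in Definition 2.3.

Write $\mathbb E_T=\mathbb E[\,\cdot\mid\mathcal G_T]$, $\hat U_k=\mathbb E[LX_k\mid Y_{1:k}]$ and $\hat\nu_k=\mathbb E[\nu_k\mid Y_{1:T}]$. Since $\mathcal G_T$ is determined by $Y_{1:T}$,

$$\mathbb E_T[\hat\nu_{1:T}\hat\nu_{1:T}^\top]\preceq\mathbb E_T[\nu_{1:T}\nu_{1:T}^\top]\preceq(1-\delta)^{-1}I.\tag{19}$$

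Let $x_k$ stack $\hat\nu_k$ on $\hat U_k$. The mean periodograms
$$\frac1T\,\mathbb E_T\Big[\Big(\sum_{k=1}^Tx_ke^{-\mathrm ik\omega}\Big)\Big(\sum_{k=1}^Tx_ke^{-\mathrm ik\omega}\Big)^*\Big]$$
are positive semidefinite and have bounded mass. Pass to a subsequence along which they converge weakly to a matrix measure, the average error converges to a value at most $D$, and $\mathbb P[\mathcal G_T]\to p_0\ge1-\delta$.

For each $j$, the average $\frac1T\sum_k\nu_k\nu_{k-j}^\top$ tends to $\mathbf 1_{j=0}I$ in $L^2$, hence also under $\mathbb E_T$. By (19), the upper-left block of the limit measure has a density $\Theta$ with $0\preceq\Theta\preceq I$.

The singular part of the measure is positive semidefinite with zero upper-left block, so its off-diagonal blocks vanish. Write the density of the absolutely continuous part as

$$\begin{bmatrix}\Theta&\Xi^*\\ \Xi&\Phi\end{bmatrix}\succeq0.\tag{20}$$

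Then $\Xi\Xi^*\preceq\Phi$, so $\Xi\in L^2$. Because $\hat U_k$ and $\mathcal G_T$ are determined by $Y_{1:T}$,
$$\Xi_j=\lim\frac1T\sum_{k=1}^T\mathbb E_T[\hat U_k\nu_{k-j}^\top].$$
For $j<0$, the variables $\hat U_k\nu_{k-j}^\top$ are martingale differences bounded in $L^2$ under $\mathbb P$. Their average tends to zero in $L^2$, so $\Xi_j=0$. Thus $\Xi$ is causal.

(Step 6: its leakage.) The pair $(S^\circ,\nu_{1:T})$ is independent of $Z_{\le0}$. Indeed, $S^\circ$ is a linear function of $W_{1:T-1}$, and all these variables are jointly Gaussian. The release is a function of $\nu_{1:T}$, $Z_{\le0}$ and independent randomness. Therefore $(S^\circ,\nu_{1:T},Y_{1:T})$ satisfies Assumption 3.1 with the matrix $R_T^-$.

Apply (9) with $\Gamma_T=\Gamma(\mathcal T_T(\Theta),R_T^-)\succeq cI$, and average over $\mathcal G_T$:
$$2\varepsilon T\ge-\log\det\Gamma_T+\operatorname{tr}\big((I-\Gamma_T^{-1})\,\mathbb E_T[\nu_{1:T}\nu_{1:T}^\top]\big)+\operatorname{tr}\big(\Pi_T^-\Gamma_T^{-1}\Pi_T^-\,\mathbb E_T[\hat\nu_{1:T}\hat\nu_{1:T}^\top]\big).$$

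By Step 2 and (19), the two weight matrices can be replaced by the Toeplitz matrices of their symbols at a cost $o(T)$. For every bounded symbol $M$,
$$\frac1T\operatorname{tr}\big(\mathcal T_T(M)\,\mathbb E_T[\hat\nu_{1:T}\hat\nu_{1:T}^\top]\big)\to\int\operatorname{tr}(M\Theta).$$
For trigonometric polynomials this is the weak convergence of Step 5. It extends to bounded $M$ by $L^2$ approximation and (19). The same holds for $\nu$, with $I$ in place of $\Theta$. Dividing by $T$ and using (8), we obtain

$$\varepsilon\ge\int\Psi(\Theta,R).\tag{21}$$

(Step 7: its accuracy.) The Kalman error $LX_k-U_k$ is independent of $Y_{1:k}$, so
$$D_{\max}-\mathbb E|LX_k-\hat U_k|^2=\mathbb E\big[2U_k^\top\hat U_k-|\hat U_k|^2\big].$$
Average over $k$ and split the expectation according to $\mathcal G_T$.

On $\mathcal G_T$, summability of $(K_j)$ shows that the conditional average has a limit of at most
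$$\Delta:=2\langle K,\Xi\rangle-\int\operatorname{tr}\Phi.$$
Off $\mathcal G_T$, the integrand is at most $|U_k|^2$, whose time average tends to $\|K\|_2^2$ in $L^1$. Hence
$$D_{\max}-D\le p_0\Delta+(1-p_0)\|K\|_2^2,$$
which gives $\Delta\ge D_{\max}-D_\delta$.

We use the Wiener–Masani factorization [22]: an integrable spectral density that is bounded below by a positive multiple of $I$ equals $OO^*$, where $O$ is causal and square integrable, and $O^{-1}$ is causal and bounded. For $\tau>0$, factor $\Phi+\tau I=OO^*$ and set $H=O^{-1}\Xi$.

This filter is causal. Taking a Schur complement in (20) gives
$$H^*H=\Xi^*(\Phi+\tau I)^{-1}\Xi\preceq\Theta\preceq I,$$
so $H\in\mathcal H$. Since $O$ is causal,
$$\Delta-q\tau=2\langle[KH^*]_+,O\rangle-\|O\|_2^2\le\|[KH^*]_+\|_2^2.$$
Thus $H$ is feasible in (10) for the error $D_\delta+q\tau$. By (21) and the monotonicity of $\Psi$, we have $\varepsilon\ge\mathcal L(D_\delta+q\tau)$. Letting $\tau\downarrow0$ and using Step 3 completes the proof. ∎

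## Appendix E: Proof of Theorem 5.2

(Step 1) For a finite Markov chain $S\to Z\to Y$, write $p_\rho(z)=\sum_s\rho(s)p(z\mid s)$. For every $\rho$ on the support of $S$,
$$e^{\ell(S\to y)}\ge\sum_s\rho(s)\frac{p(s\mid y)}{p(s)}=\sum_zp(z\mid y)\frac{p_\rho(z)}{p(z)}.$$
Jensen's inequality gives $\mathbb E\ell\ge\mathcal V$. Applying this to each horizon yields
$$\varepsilon^\star(D,0)\ge\limsup_Tv_T(D+\tau)\quad\text{for every }\tau>0.$$

(Step 2) Take a causal kernel on $T$ steps with average loss at most $D-\tau$, and let $s,z,y$ denote blocks. Let $\rho_y$ attain the maximum in (14). Put
$$r(z,y)=\frac{p(z\mid y)}{p(z)},\qquad g(z,y)=\log\frac{p_{\rho_y}(z)}{p(z)},$$
with $g=0$ where $r=0$. Then $\bar g=\mathcal V$.

The derivative of the objective at $\rho_y$, towards the point mass at $s$, is nonpositive. That is,
$$\sum_{z:\,p(z\mid y)>0}p(z\mid y)\frac{p(z\mid s)}{p_{\rho_y}(z)}\le1.$$
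This is (17), because the sensor is memoryless. The blocks are stationary and ergodic, since the chain is irreducible and aperiodic. Lemma C.1 and the boundedness of the loss now give $\varepsilon^\star(D,0)\le v_T(D-\tau)$ for every $T$, with the guarantee (12).

(Step 3) By (14), $\mathcal V$ is a sum of maxima of linear functions of the kernel. Causal kernels form a convex set, so $v_T$ is convex.

By stationarity, the Bayes loss at time $k$ is nonincreasing in $k$, and its limit is $D_{\min}$. Hence, for large $T$, the $v_T$ are finite on a common neighborhood of $D$. They are bounded there by the logarithm of the size of the sensor alphabet, so they are uniformly Lipschitz near $D$. Letting $\tau\downarrow0$ in Steps 1 and 2 proves the limit formula.

If the $S_k$ are independent, choosing product distributions in (14) gives
$$\mathcal V(S_{1:T};Z_{1:T};Y_{1:T})\ge\sum_{k=1}^T\mathcal V(S_k;Z_k;Y_k).$$
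Each $S_k\to Z_k\to Y_k$ is then a Markov chain, so convexity gives $v_T\ge v_1$. Step 2 with $T=1$, and continuity of $v_1$, give the reverse inequality for the limit. ∎

## Appendix F: Proof of Proposition 5.3

(Step 1) Here $K_j=Ga^j$, so the constraint in (10) reads $|\sum_jH_ja^j|^2\ge\gamma$. Put $\theta=H^*H$. Since $p$ is the Poisson kernel at $a$, subharmonicity gives
$$\log\Big|\sum_jH_ja^j\Big|^2\le\int p\log\theta,$$
with equality for the scalar outer function of modulus $\sqrt\theta$. We must therefore minimize $\int\Psi(\theta,R)$ subject to $0\le\theta\le1$ and $\int p\log\theta\ge\log\gamma$.

By (6), $2\,\partial_\theta\Psi=1/(1-\min(\theta,R))$. It follows that $\theta_\lambda$ minimizes the convex function $2\Psi(\theta,R)-\lambda p\log\theta$ on $(0,1]$ at each frequency. As $\lambda$ increases, $\int p\log\theta_\lambda$ runs continuously from $-\infty$ to $0$. The value of $\lambda$ that makes the constraint tight gives the optimum.

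(Step 2) For $\lambda\le\sigma$, write $z=e^{-\mathrm i\omega}$ and factor
$$1+\lambda p=c\,\frac{|1-(a/c)z|^2}{|1-az|^2},\qquad(c-1)(c-a^2)=\lambda(1-a^2)c,\quad c>1.$$
Then $\mathcal L=\frac12\int\log(1+\lambda p)=\frac12\log c$. Evaluating the outer factor of $\theta_\lambda$ at $a$ gives
$$\gamma=\frac{\lambda(1-a^2)}{c(1-a^2/c)^2}=\frac{c-1}{c-a^2}.$$
Solving for $c$ gives the first branch.

For $\sigma\le\lambda\le\sigma+1/\max p$, we have $\theta_\lambda=(\lambda/\sigma)R$. Since $\int p=1$, it follows that $\gamma=(\lambda/\sigma)\gamma_0$ and $\mathcal L=\bar I+(\lambda-\sigma)/2$. With $\max p=(1+|a|)/(1-|a|)$, this is the second branch. ∎

## References

[1] L. Liu, Y. Kawano and M. Cao, "Privacy protection under the exposure of systems' prior information," arXiv:2511.10771, 2025.

[2] L. Liu, Y. Kawano and M. Cao, "Design of privacy-preserving estimators under prior information exposure," arXiv:2610.16556, 2026.

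[3] S. Saeidian, G. Cervia, T. J. Oechtering and M. Skoglund, "Pointwise maximal leakage," *IEEE Trans. Inf. Theory*, vol. 69, no. 12, 2023.

[4] S. Saeidian, G. Cervia, T. J. Oechtering and M. Skoglund, "Pointwise maximal leakage on general alphabets," *Proc. IEEE ISIT*, 2023.

[5] L. Grosse, S. Saeidian and T. J. Oechtering, "Extremal mechanisms for pointwise maximal leakage," *IEEE Trans. Inf. Forensics Security*, vol. 19, 2024.

[6] S. Saeidian, "On the information leakage envelope of the Gaussian mechanism," arXiv:2601.08986, 2026.

[7] I. Issa, A. B. Wagner and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[8] A. Makhdoumi, S. Salamatian, N. Fawaz and M. Médard, "From the information bottleneck to the privacy funnel," arXiv:1402.1774, 2014.

[9] M. Lopuhaä-Zwakenberg, H. Tong and B. Škorić, "Data sanitisation protocols for the privacy funnel with differential privacy guarantees," arXiv:2008.13151, 2020.

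[10] T. Tanaka, P. Mohajerin Esfahani and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," arXiv:1510.04214, 2015.

[11] T. Tanaka, M. Skoglund, H. Sandberg and K. H. Johansson, "Directed information as privacy measure in cloud-based control," arXiv:1705.02802, 2017.

[12] C. Weng, E. Nekouei and K. H. Johansson, "Optimal privacy-aware state estimation," *IEEE Trans. Autom. Control*, 2025.

[13] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Autom. Control*, vol. 59, no. 2, 2014.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] A. R. Barron and T. M. Cover, "A bound on the financial value of information," *IEEE Trans. Inf. Theory*, vol. 34, no. 5, 1988.

[16] J. Q. Li, *Estimation of Mixture Models*, Ph.D. thesis, Yale University, 1999.

[17] P. Grünwald, R. de Heide and W. Koolen, "Safe testing," *J. R. Stat. Soc. B*, vol. 86, 2024.

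[18] M. Larsson, A. Ramdas and J. Ruf, "The numeraire e-variable and reverse information projection," arXiv:2402.18810, 2024.

[19] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[20] R. Rogers, A. Roth, J. Ullman and S. Vadhan, "Privacy odometers and filters: Pay-as-you-go composition," *Proc. NeurIPS*, 2016.

[21] R. M. Gray, "Toeplitz and circulant matrices: A review," *Found. Trends Commun. Inf. Theory*, vol. 2, no. 3, 2006.

[22] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.

[23] T. Tanaka, K.-K. K. Kim, P. A. Parrilo and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," arXiv:1411.7632, 2014.
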